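\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PC}[1]{\textup{(}$\mathcal C_{#1}$\textup{)}}
\newcommand{\PD}[1]{\textup{(}$\mathcal D_{#1}$\textup{)}}
\newcommand{\Serve}{\operatorname{Serve}}

\title[Input-connectivity under drift]{On minimum cost input-connectivity for controllability of drifting linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{structural controllability, parameter drift, shared inputs, matching, submodular functions.}

\begin{document}

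\begin{abstract}
A structurally controllable system is controllable for almost every value of its parameters, yet drifting parameters can be forced through an uncontrollable value. This happens already when two decoupled states share an input. We ask for the cheapest subset of a prescribed set of input-connections that keeps the system controllable along a generic $r$-parameter drift of its free real entries. The gains of the connections either stay constant or drift as well, and $r=0$ is the problem of Dey, Balachandran and Chatterjee.

Suppose that the system matrix has a perfect matching. For constant gains we solve the problem in polynomial time when $r=1$ and prove it NP-hard for each $r\ge2$. For drifting gains we solve it in polynomial time for each fixed $r$ and prove it NP-hard when $r$ is part of the input. For arbitrary system matrices, drifting gains admit a $2$-approximation for all $r$, whereas the problem with constant gains and $r=1$ is equivalent to directed Steiner tree, up to an additive $2$ in the approximation ratio.
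\end{abstract}

\maketitle

\section{Introduction}

A power grid or a team of robots is wired once and then operated for years, during which its coefficients change with age, load and temperature. Structural controllability \cite{Lin} suits such systems because it depends only on which coefficients are identically zero. Dey, Balachandran and Chatterjee \cite{DBC} considered a prescribed list of possible connections from inputs to states, each with its own cost, and sought a cheapest selection that makes the system structurally controllable. They gave exact algorithms for systems with a perfect matching, strongly connected systems and rooted trees, and a $2$-approximation in general.

Their solutions save cost by letting several parts of the network share a cheap input. Consider what this means for two loads of a grid, $\dot x_i=a_ix_i+b_iu$ for $i=1,2$. The determinant of the controllability matrix is $b_1b_2(a_2-a_1)$. If $a_1$ overtakes $a_2$ as the loads age, controllability is lost on the way, although no coefficient vanishes. Neither a small change in the way the loads age nor another choice of the gains $b_1,b_2$ prevents this. The IEEE 118-bus model in \cite{DBC} has $65$ loads of this kind, and the solution given there uses one connection for each. As a second example, suppose that the inputs are broadcast to agents over wireless channels. Then the gains also vary, and may pass through zero.

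We therefore ask: \emph{what is the cheapest set of input-connections with which the system stays controllable while it drifts?} We allow $r$ causes of drift, so that $r=1$ describes ageing alone and $r=2$ ageing together with temperature. The examples lead to two problems.
\begin{itemize}
\item In \PC{r} the system matrix drifts and the gains are constants chosen by the designer.
\item In \PD{r} the system matrix and the gains both drift.
\end{itemize}
The table summarizes our results for the classes of \cite{DBC}. Here ``exact'' means exactly solvable in polynomial time, and DST is the directed Steiner tree problem.

\begin{center}\small
\begin{tabular}{l|l|l}
 & constant gains \PC{r} & drifting gains \PD{r}\\ \hline
perfect matching & exact for $r=1$ & exact for each fixed $r$\\
 & NP-hard for each $r\ge2$ & NP-hard with $r$ in the input\\ \hline
strongly connected & NP-hard for each $r\ge1$ & NP-hard for each $r\ge1$\\ \hline
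rooted tree & exact for $r=1$ & exact for all $r$\\
 & DST-hard for $r=2$ & \\ \hline
general & ratio of DST, up to $+2$, for $r=1$ & $2$-approximation for all $r$
\end{tabular}
\end{center}

Thus the stronger requirement often gives the easier design problem. We state the problems and discuss earlier work in \S\ref{s:prob}, and collect the tools in \S\ref{s:back}. The results are in \S\ref{s:main}, examples in \S\ref{s:ex}, and proofs in \S\ref{s:app}.

\section{Problem Formulation}\label{s:prob}

We write $|X|$ for the size of a set $X$ and $\mathbf 1[\cdot]$ for the indicator of a statement. Throughout, $r\ge0$ is an integer.

\subsection{Model of the linear system}
Consider
\[
\dot x=\bar Ax+\bar Bu,\qquad x\in\R^d,\quad u\in\R^m,
\]
with patterns $A\in\{0,\star\}^{d\times d}$ and $B\in\{0,\star\}^{d\times m}$. A \emph{realization} of a pattern replaces its stars by arbitrary real numbers, zero included. The realizations form a Euclidean space.

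Let $V$ be the set of states and $U$ the set of inputs. The digraph $G(A)$ on $V$ has an edge $v_j\to v_i$ when $A_{ij}=\star$. A \emph{connection} is a pair $(u_j,v_i)$ with $B_{ij}=\star$, and $E_B$ is the set of connections. Each $e\in E_B$ has a rational cost $w(e)\ge0$. For $F\subseteq E_B$, let $w(F)$ be its total cost and let $B_F$ be the pattern that keeps only the connections in $F$.

\subsection{Problem statement}
An \emph{$r$-parameter drift} in a Euclidean space is a continuous map from $[0,1]^r$ to that space. A closed set $Z$ is \emph{$r$-avoidable} if every such drift is a uniform limit of drifts that miss $Z$. The drifts that miss $Z$ are then open and dense, and this is what ``generic'' means here. Define two families of sets $F\subseteq E_B$.
\begin{itemize}
\item $F\in\mathcal K_r^{\mathrm c}$ if $B_F$ has a realization $\bar B$ for which the set of $\bar A$ with $(\bar A,\bar B)$ uncontrollable is $r$-avoidable among the realizations of $A$.
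\item $F\in\mathcal K_r^{\mathrm d}$ if the set of uncontrollable pairs is $r$-avoidable among the realizations of $(A,B_F)$.
\end{itemize}

\noindent\textbf{Problems:} Given $A$, $B$ and $w$,
\begin{gather}
\text{minimize } w(F)\text{ over }F\in\mathcal K_r^{\mathrm c},\tag{$\mathcal C_r$}\\
\text{minimize } w(F)\text{ over }F\in\mathcal K_r^{\mathrm d}.\tag{$\mathcal D_r$}
\end{gather}
An infeasible problem or subproblem has cost $+\infty$.

\begin{remark}
For $r=0$ both are Problem $\mathcal P_1$ of \cite{DBC}. We require controllability of the time-invariant pair at each point of the drift, as is appropriate when the drift is slow.
\end{remark}

\noindent\textbf{Related work:} Further polynomial cases of the problem with $r=0$ were found by Zhang, Xia and Zhan \cite{ZXZ} through total unimodularity. The uncontrollable parameter values of a structurally controllable system are studied in \cite{Gap}. The closest design problems concern failures. Liu et al.\ \cite{Liu} show that placing dedicated sensors against one sensor or link failure is NP-hard, Guo et al.\ \cite{Guo} choose backup actuators, and Wang and Dong \cite{WD} give approximation and parameterized algorithms for actuator failures. In these three works every device is attached to a single state, so the effects of sharing do not arise. We know of no earlier treatment of \PC{r} or \PD{r} with shared inputs and $r\ge1$.

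Several of our tools are borrowed. The feasibility criterion comes from a standard dimension count on the Popov--Belevitch--Hautus (PBH) test. Our essential sets adapt the solid sets of B\'ar\'asz, Becker and Frank \cite{BBF}. The passage from robust matchings to directed Steiner problems appears, for edge failures, in \cite{HMS}. The $2$-approximation combines the union argument of \cite{DBC} with a theorem of Frank and Tardos \cite{FT}. The main new ingredient is Lemma~\ref{l:pivot}, which lets us meet two interacting supermodular demands at exactly minimum cost.

\section{Background}\label{s:back}

For $T\subseteq V$, let $N(T)$ be the set of states with an edge into $T$; it may meet $T$. Let $I_F(T)$ be the set of inputs with a connection of $F$ into $T$. Put
\[
\sigma(T)=|N(T)|-|T|,\qquad \beta(T)=|N(T)\setminus T|=|N(T)\cup T|-|T|.
\]
The functions $\sigma$, $\beta$ and $|I_F(\cdot)|$ are submodular. We have $\sigma(T)\le\beta(T)$, with equality exactly when $T\subseteq N(T)$. The \emph{demand} of a nonempty set $T$ is
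\begin{equation}\label{e:p}
p(T)=\max\{r-\sigma(T),\;r+1-\beta(T)\}=r-\sigma(T)+\mathbf 1[T\subseteq N(T)].
\end{equation}

An SCC is a strongly connected component of a digraph, and an SSCC is an SCC that no edge enters from outside. The bipartite graph $\Gamma(A,B)$ joins a column of $[A,B]$ to a row when their common entry is $\star$, and $\Gamma(A)$ is defined likewise. By Hall's theorem, $\Gamma(A)$ has a perfect matching if and only if $\sigma\ge0$.

\begin{theorem}[\cite{Lin,SP}]\label{t:lin}
The pair $(A,B_F)$ is structurally controllable if and only if $F$ has a connection into every SSCC of $G(A)$ and $\Gamma(A,B_F)$ has a matching covering all rows.
\end{theorem}

\begin{theorem}[{\cite{FT}; see also \cite[\S2.2.1]{BF}}]\label{t:ft}
Let $q$ be an integer function on the nonempty subsets of $V$, computable in polynomial time, with $q(T)+q(T')\le q(T\cap T')+q(T\cup T')$ whenever $T\cap T'\neq\emptyset$. In polynomial time one can find a cheapest $F\subseteq E_B$ with $|I_F(T)|\ge q(T)$ for all nonempty $T$, or decide that there is none.
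\end{theorem}

Each of the two terms in the maximum in \eqref{e:p} satisfies this hypothesis, but $p$ need not.

An instance of DST is a digraph with nonnegative arc costs, a root and a set of terminals. One seeks a cheapest set of arcs containing a path from the root to each terminal. DST contains set cover, so it has no polynomial-time constant-factor approximation unless $\mathrm P=\mathrm{NP}$ \cite{DS}.

\section{Main Results}\label{s:main}

We first put both problems in combinatorial form.

\begin{proposition}\label{p:crit}
Let $F\subseteq E_B$. Then
\begin{align}
F\in\mathcal K_r^{\mathrm d}&\iff |I_F(T)|\ge p(T)&&\text{for all nonempty }T\subseteq V,\label{e:d}\\
F\in\mathcal K_r^{\mathrm c}&\iff |I_F(T)|\ge \min\{|T|,p(T)\}&&\text{for all nonempty }T\subseteq V.\label{e:c}
\end{align}
When $F\in\mathcal K_r^{\mathrm c}$, almost every choice of the constant gains works.
\end{proposition}

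In particular $\mathcal K_r^{\mathrm d}\subseteq\mathcal K_r^{\mathrm c}$, and both families are closed under adding connections.

\begin{remark}
By Theorem~\ref{t:lin} and Hall's theorem, \eqref{e:d} says that structural controllability survives the deletion of all edges and connections leaving any $r$ or fewer vertices, whether states or inputs. Our algorithms for \PD{r} therefore solve this fault-tolerance problem too. Also, if every state has at least $r$ in-neighbours other than itself, then $p(T)\le|T|$ for all $T$, and \PC{r} coincides with \PD{r}.
\end{remark}

\subsection{Systems with perfect matching}

\begin{assumption}\label{a:pm}
The graph $\Gamma(A)$ has a perfect matching.
\end{assumption}

We begin with drifting gains. Say that $F$ \emph{serves} $X\subseteq V$ if $|I_F(T)|\ge p(T)$ for all nonempty $T\subseteq X$. A nonempty set $T$ is \emph{essential} if $p(T)\ge1$ and $p(T')<p(T)$ for all nonempty $T'\subsetneq T$. It has \emph{type 1} if $T\not\subseteq N(T)$ and \emph{type 2} otherwise.

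\begin{lemma}\label{l:ess}
A set $F$ serves $X$ if and only if it meets the demands of all essential subsets of $X$. Under Assumption~\ref{a:pm}, every essential set lies in one SCC of $G(A)$, and the essential sets can be listed in time $(d+1)^{O(r+1)}$.
\end{lemma}

For $r=0$ these essential sets are the SSCCs, and they can be treated one at a time, as in \cite{DBC}. For $r\ge1$ they may overlap. Call two essential subsets of $X$ adjacent if they intersect, and call the union of each connected class a \emph{cluster} of $X$. The clusters of $X$ are disjoint, and $F$ serves $X$ if and only if it serves each of them.

The next lemma shows that few connections suffice for all the sets through one state.

\begin{lemma}\label{l:wit}
Suppose that Assumption~\ref{a:pm} holds, $F$ serves $X$, and $v\in X$. Then some $F_0\subseteq F$, consisting of at most $2r+1$ connections into $X$, meets the demand of every $T$ with $v\in T\subseteq X$.
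\end{lemma}

We can thus guess $F_0$, remove $v$ from $X$, and continue with the remaining clusters. The functions $\sigma$, $\beta$ and $p$ always refer to the original graph. The point is that a good choice of $v$ bounds the depth of this recursion in terms of $r$ alone.

Call a cluster \emph{plain} if each of its essential subsets of type 1 lies in one of its essential subsets of type 2. The \emph{pivot} of a plain cluster is any of its states. In any other cluster, take an essential subset $D$ of type 1 that violates this condition, and let the pivot be any state of $D$. For a cluster $X$ put
\[
\Phi(X)=2\sigma(X)+\mathbf 1[X\text{ is not plain}].
\]

\begin{lemma}\label{l:pivot}
Suppose that Assumption~\ref{a:pm} holds, and let $X$ be a cluster with pivot $v$. Then $0\le\Phi(X)\le2r+1$, and $\Phi(X')>\Phi(X)$ for every cluster $X'$ of $X\setminus\{v\}$.
\end{lemma}

\begin{algo}[$\Serve(X,w)$]\label{al:serve}\leavevmode
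\begin{enumerate}
\item Find the clusters $X_1,\dots,X_k$ of $X$ and their pivots $v_1,\dots,v_k$.
\item For each $i$, list all sets $F_0$ of at most $2r+1$ connections into $X_i$ that meet the demand of every essential $T$ with $v_i\in T\subseteq X_i$.
\item For each such $F_0$, form $F_0\cup\Serve(X_i\setminus\{v_i\},w')$, where $w'$ is zero on $F_0$ and equals $w$ elsewhere. Let $F_i$ be the cheapest of these sets under $w$.
\item Return $F_1\cup\dots\cup F_k$, which is empty if $k=0$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{t:pmd}
Under Assumption~\ref{a:pm}, Algorithm~\ref{al:serve} finds a cheapest set serving $X$ in $(d+m)^{O((r+1)^2)}$ arithmetic operations. Taking $X=V$ solves \PD{r} in polynomial time for every fixed $r$.
\end{theorem}

We turn to constant gains and $r=1$. Call a state $s$ a \emph{lone source} if $\{s\}$ is an SSCC. An SCC $C$ is a \emph{dependant} of the lone source $s$ if $N(C)\setminus C=\{s\}$.

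\begin{lemma}\label{l:one}
Under Assumption~\ref{a:pm}, $F\in\mathcal K_1^{\mathrm c}$ if and only if the following hold.
\begin{enumerate}
\item[(i)] $F$ serves every SCC that is not a lone source.
\item[(ii)] Every lone source has a connection, and the lone sources with exactly one connection use distinct inputs.
\item[(iii)] If $(u,s)$ is the only connection of a lone source $s$, then every dependant of $s$ has a connection from an input other than $u$.
\end{enumerate}
\end{lemma}

So the lone sources compete for the inputs, and one assignment problem settles the competition.

\begin{algo}[for \PC{1}]\label{al:one}\leavevmode
\begin{enumerate}
\item For each SCC $C$ that is not a lone source, find a cheapest set serving $C$, of cost $\mu(C)$.
\item For each dependant $C$ and input $u$, find a cheapest set serving $C$ that has a connection $e$ into $C$ from an input other than $u$, of cost $\mu_u(C)$. To do so, try each $e$, buy it, and run Algorithm~\ref{al:serve} with its cost set to zero.
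\item Give each lone source $s$ the following options, where the sums run over its dependants. Option $u$, available when $(u,s)\in E_B$, costs $w(u,s)+\sum_C\mu_u(C)$. Option $*_s$ costs $\sum_C\mu(C)$ plus the two cheapest connections into $s$.
\item Find a minimum cost matching of all lone sources to distinct options. Return the connections of the chosen options, together with the sets from Step 1 for the remaining SCCs.
\end{enumerate}
\end{algo}

\begin{theorem}\label{t:pmc}
Under Assumption~\ref{a:pm}, Algorithm~\ref{al:one} solves \PC{1} in polynomial time. For every fixed $r\ge2$, \PC{r} is NP-hard, and at least as hard to approximate as minimum vertex cover, even when $A=\operatorname{diag}(\star,\dots,\star)$ and all costs are $0$ or $1$.
\end{theorem}

\begin{remark}
For $A=\operatorname{diag}(\star,\dots,\star)$, condition \eqref{e:c} says that any $r+1$ or fewer states can be matched to distinct inputs. This is the definition of a combinatorial batch code \cite{PSW}, with states as items and inputs as servers. For decoupled agents, the least number of connections is therefore the least total storage of such a code inside $B$.
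\end{remark}

\subsection{Strongly connected systems}

For $r=0$ this class needs just one matching computation \cite{DBC}. A single drift parameter changes that. The same construction shows that $r$ has to be fixed in Theorem~\ref{t:pmd}, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{t:sc}
For every fixed $r\ge1$, both \PC{r} and \PD{r} are NP-hard for strongly connected $G(A)$ and costs in $\{0,1\}$. If $r$ is part of the input, they are NP-hard even when Assumption~\ref{a:pm} also holds.
\end{theorem}

\subsubsection{Directed tree}

\begin{proposition}\label{p:tree}
Suppose that $G(A)$ is acyclic and has a root from which every state can be reached. Then \PC{1} is solvable in polynomial time, and so is \PD{r} with $r$ part of the input. In contrast, \PC{2} is at least as hard to approximate as DST, even when $G(A)$ is a tree directed away from its root.
\end{proposition}

\subsection{General case}

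The factor $2$ of \cite{DBC} survives when the gains drift. When they are constant, no constant factor survives unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{t:gen}\leavevmode
\begin{enumerate}
\item[(a)] With $r$ part of the input, \PD{r} has a polynomial-time $2$-approximation. It is exactly solvable in polynomial time if $G(A)$ is acyclic or every state has a self-loop.
\item[(b)] A polynomial-time $\alpha$-approximation for DST gives a polynomial-time $(\alpha+2)$-approximation for \PC{1}, using one DST instance with $d+m+1$ vertices and $d$ terminals.
\item[(c)] DST reduces in polynomial time to \PC{1} with no loss in the approximation ratio, even when $G(A)$ consists of isolated vertices and disjoint edges.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not know whether \PC{r} has a constant-factor approximation under Assumption~\ref{a:pm} for fixed $r\ge2$.
\end{remark}

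\section{Illustrative examples}\label{s:ex}

\noindent\textit{Example 1}: Take four decoupled loads with self-loops and three inputs. All connections are available, and those from $u_1,u_2,u_3$ cost $1,2,4$ respectively. For $r=0$ every load uses $u_1$, at total cost $4$.

For \PC{1}, each option $*_s$ costs $3$. Algorithm~\ref{al:one} gives the loads the input sets $\{u_1\}$, $\{u_2\}$, $\{u_1,u_2\}$, $\{u_1,u_2\}$, at cost $9$. For \PC{2}, any three loads must see all three inputs, so each input is used at least twice. The resulting bound $14$ is attained by $\{u_1\}$, $\{u_2\}$, $\{u_3\}$, $\{u_1,u_2,u_3\}$. With drifting gains every load needs $r+1$ inputs, so \PD{1} costs $12$ and \PD{2} costs $28$.

\medskip
\noindent\textit{Example 2}: Let $B$ be the full $2\times2$ pattern, and let
\[
A=\begin{bmatrix}\star&0\\ \star&\star\end{bmatrix},\qquad
\big(w(u_j,v_i)\big)_{ij}=\begin{bmatrix}1&2\\1&5\end{bmatrix}.
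\]
Here $v_1$ is a lone source and $\{v_2\}$ is its dependant. For $r=0$ the optimum is $\{(u_1,v_1)\}$. Adding $(u_1,v_2)$ does not suffice for $r=1$, since the controllability determinant $b_1\big(a_{21}b_1+(a_{22}-a_{11})b_2\big)$ can change sign. The options $u_1$, $u_2$ and $*_{v_1}$ cost $6$, $3$ and $4$. The optimum of \PC{1} is thus $\{(u_2,v_1),(u_1,v_2)\}$, which is disjoint from the optimum without drift.

\section{Appendix}\label{s:app}

\begin{proof}[Proof of Proposition~\ref{p:crit}]
\emph{Step (i).} An algebraic set $Z\subseteq\R^n$ is $r$-avoidable if and only if $\dim Z<n-r$, where $\dim\emptyset=-\infty$.

Suppose that $\dim Z<n-r$, and approximate a given drift by a polynomial map $\gamma$. The semialgebraic set $\{z-\gamma(t):z\in Z,\ t\in[0,1]^r\}$ has dimension less than $n$. Hence arbitrarily small translates of $\gamma$ miss $Z$.

If instead $Z$ has codimension $c\le r$, it contains a submanifold of codimension $c$, given in a local chart by $\xi_1=\dots=\xi_c=0$. Take the drift $t\mapsto(2t_1-1,\dots,2t_c-1,0,\dots,0)$ in this chart, suitably scaled. By the Poincar\'e--Miranda theorem, every sufficiently close drift meets $Z$.

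\emph{Step (ii).} We treat the two models together. Let $\theta\in\R^n$ list the drifting entries. Let $Z$ and $Z_\C$ be the real and complex zero sets of the $d\times d$ minors of the controllability matrix. For nonempty $T\subseteq V$ define $Y_T$ and $J(T)$ as follows.
\begin{itemize}
\item For drifting gains, $Y_T$ consists of all $y\in\C^d$ vanishing outside $T$, and $J(T)=I_F(T)$.
\item For a constant real $\bar B$, the vectors of $Y_T$ must also satisfy $y^\top\bar B=0$, and $J(T)=\emptyset$.
\end{itemize}
Put $k(T)=\dim Y_T$ and $g(T)=|T|-k(T)+|J(T)|$. Thus $g(T)$ is $|I_F(T)|$ in the first case, and the rank of the rows $T$ of $\bar B$ in the second. We claim that
\begin{equation}\label{e:dim}
\dim Z<n-r\iff g(T)\ge p(T)\text{ for all $T$ with }k(T)\ge1.
\end{equation}

By the PBH test, $Z_\C$ is the union over $T$ of the sets $Z_T$ of those $\theta$ for which $y^\top\bar A=\lambda y^\top$ and $y^\top\bar B=0$ for some $\lambda\in\C$ and some $y\in Y_T$ with support exactly $T$. Suppose that $Z_T\ne\emptyset$. After one coordinate is normalized to $1$, the vector $y$ has $k(T)-1$ degrees of freedom. A column in $T\setminus N(T)$ forces $\lambda=0$; if there is none, $\lambda$ is free. Each column in $N(T)\cup J(T)$ gives one equation, which can be solved for a drifting entry of that column. There are no further conditions. So $Z_T$ is the image of a rational map with real coefficients, and its number of variables is
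\[
n-|N(T)|-|J(T)|+k(T)-1+\mathbf 1[T\subseteq N(T)]=n-r-1+p(T)-g(T).
\]
Over both $\R$ and $\C$, the dimension of the image of this map is the generic rank of its Jacobian. Real values of the variables give points of $Z$, so $\dim Z\ge\dim_\C Z_\C$. The reverse inequality holds for the real points of any complex variety. Hence the two dimensions agree, and the count proves ``$\Leftarrow$'' in \eqref{e:dim}.

For the converse, suppose that $k=k(T)\ge1$ and $g(T)<p(T)$. Let the rows of $Y$ be a basis of $Y_T$. Let $L(\theta)$ consist of the columns of $Y[\bar A,\bar B]$ indexed by $N(T)\cup J(T)$; the other columns vanish. The map $L$ is linear, and $L(\theta)$ has $k$ rows and $k+\sigma(T)+g(T)$ columns. The matrices of this size with rank less than $k$ form an irreducible cone $\Delta_0$ of codimension $\max\{0,\sigma(T)+g(T)+1\}$.

If $T\not\subseteq N(T)$, put $\Delta=\Delta_0$. Its codimension is at most $r$ by \eqref{e:p}.

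If $T\subseteq N(T)$, let $E$ consist of the same columns of $[Y,0]$, and put $\Delta=\Delta_0+\C E$. The matrix $E$ has rank $k$, so $E\notin\Delta_0$. Consequently, if $M_i-\lambda_iE\in\Delta_0$ and the $M_i$ converge, then the $\lambda_i$ are bounded. Thus the constructible set $\Delta$ is closed. It is irreducible and strictly contains $\Delta_0$, so its codimension is $\sigma(T)+g(T)\le r$.

In both cases $L^{-1}(\Delta)\subseteq Z_\C$ by the PBH test. The variety $\Delta$ meets the image of $L$ at $0$. By the affine dimension theorem \cite[Proposition I.7.1]{Har}, the intersection has codimension at most $r$ in that image. Hence $\dim_\C Z_\C\ge n-r$. This proves \eqref{e:dim}, and with it \eqref{e:d}.

\emph{Step (iii).} For constant gains, the condition in \eqref{e:dim} reads $g(T)\ge\min\{|T|,p(T)\}$ for all nonempty $T$. Since $g(T)\le|I_F(T)|$, it implies the inequalities in \eqref{e:c}. Conversely, assume those inequalities. The function
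\[
h(T)=|T|-\min\{|T|,p(T)\}=\max\big\{0,\ \min\{|N(T)|-r,\ |N(T)\cup T|-r-1\}\big\}
\]
is nondecreasing in $T$. For almost every realization of $B_F$, each rank $g(T)$ equals the size of a maximum matching between $T$ and $U$. The deficiency form of Hall's theorem then gives
\[
|T|-g(T)=\max_{T'\subseteq T}\big(|T'|-|I_F(T')|\big)\le h(T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:ess}]
Let $T\subseteq X$ be a minimal nonempty set whose demand is not met. Then $p(T)\ge1$, and $p(T')\le|I_F(T')|\le|I_F(T)|<p(T)$ for nonempty $T'\subsetneq T$. So $T$ is essential, which proves the first assertion.

By \eqref{e:p}, an essential set $T$ has $\sigma(T)\le r$, and every nonempty $T'\subsetneq T$ satisfies
\begin{equation}\label{e:types}
\begin{aligned}
&\sigma(T')>\sigma(T)&&\text{if $T$ has type 1},\\
&\sigma(T')\ge\sigma(T)\ \text{ and }\ \beta(T')>\beta(T)&&\text{if $T$ has type 2}.
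\end{aligned}
\end{equation}

Let $T$ have type 2, and put $W=N(T)\setminus T$, so that $|W|\le r$. An SSCC $T'$ of the subgraph induced by $T$ has $N(T')\setminus T'\subseteq W$. Hence $T'=T$ by \eqref{e:types}, and $T$ is an SSCC of $G(A)-W$.

For type 1, the perfect matching gives a permutation $\pi$ of $V$ with an edge $\pi(v)\to v$ for every $v$. Let $G'$ have an edge $x\to v$ whenever $G(A)$ has the edge $\pi(x)\to v$. The in-neighbourhood of $T$ in $G'$ is $\pi^{-1}(N(T))\supseteq T$, so the function $\beta$ of $G'$ is the function $\sigma$ of $G(A)$. By the preceding argument, $T$ is an SSCC of $G'-W$ for some $W$ with $|W|\le r$. Since $x$ and $\pi(x)$ lie on a common cycle of $G(A)$, every edge $x\to v$ of $G'$ gives a walk from $x$ to $v$ in $G(A)$. So sets of either type lie in one SCC of $G(A)$.

List as candidates the SSCCs of $G(A)-W$ and $G'-W$ for all $W$ with $|W|\le r$. If $p(T)\ge1$, a minimal nonempty subset of $T$ with demand at least $p(T)$ is essential, and so is a candidate. Therefore a candidate $T$ with $p(T)\ge1$ is essential exactly when no candidate $T'\subsetneq T$ has $p(T')\ge p(T)$.
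\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:wit}]
Let $(f,\kappa)$ be $(\sigma,r)$ or $(\beta,r+1)$. In both cases $f\ge0$. Choose a minimal $H\subseteq F$ such that $|I_H(T)|+f(T)\ge\kappa$ whenever $v\in T\subseteq X$. It suffices to prove $|H|\le\kappa$, since we can take $F_0$ to be the union of the two sets $H$.

Call such a set $T$ tight if equality holds. If $T$ and $T'$ are tight, submodularity shows that $T\cap T'$ and $T\cup T'$ are tight, and that the submodular inequality for $|I_H(\cdot)|$ is an equality. The latter means that
\[
I_H(T\cap T')=I_H(T)\cap I_H(T').
\]
By minimality, each $e\in H$ has a tight set $T_e$ such that $e$ is the only connection of $H$ from its input into $T_e$. If $e,e'\in H$ have the same input, the displayed identity gives a connection of $H$ from that input into $T_e\cap T_{e'}$. It equals both $e$ and $e'$. So the members of $H$ have distinct inputs. If $H\neq\emptyset$, the union $Y$ of the sets $T_e$ is tight, and $|H|=|I_H(Y)|=\kappa-f(Y)\le\kappa$.
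\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:pivot}]
Let $\emptyset\ne Y\subsetneq X$. As $X$ is a cluster, some essential $T\subseteq X$ meets $Y$ without being contained in it. Call the passage from $Y$ to $Y\cup T$ a \emph{step}. For $f\in\{\sigma,\beta\}$, submodularity gives
\[
f(Y\cup T)-f(Y)\le f(T)-f(T\cap Y).
\]
By \eqref{e:types}, no step increases $\sigma$, a step of type 1 strictly decreases $\sigma$, and a step of type 2 strictly decreases $\beta$. Repeated steps lead from $Y$ to $X$, so
\begin{equation}\label{e:min}
\sigma(Y)\ge\sigma(X)\qquad\text{for all nonempty }Y\subseteq X.
\end{equation}
Taking $Y$ essential gives $0\le\sigma(X)\le r$, and the bounds on $\Phi$ follow.

Suppose that $X$ is plain. It is a union of sets of type 2, so $X\subseteq N(X)$ and $\sigma(X)=\beta(X)$. All steps can be chosen of type 2, so $\beta(X')>\beta(X)$. If $X'$ is plain too, then $\sigma(X')=\beta(X')>\sigma(X)$. If it is not, then $\Phi(X')\ge2\sigma(X)+1$ by \eqref{e:min}. In both cases $\Phi(X')>\Phi(X)$.

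Suppose that $X$ is not plain, and let $D\ni v$ be the set that defines the pivot. It suffices to show $\sigma(X')>\sigma(X)$. Take steps $X'=Y_0\subsetneq Y_1\subsetneq\dots\subsetneq X$, and let $Y_i$ be the first set that meets $D$.

If $D\not\subseteq Y_i$, then adding $D$ to $Y_i$ is a step of type 1, and
\[
\sigma(X)\le\sigma(Y_i\cup D)<\sigma(Y_i)\le\sigma(X').
\]
If $D\subseteq Y_i$, then $i\ge1$ because $v\notin X'$. As $Y_{i-1}$ misses $D$, the essential set added at step $i$ contains $D$. By the choice of $D$ that set has type 1, so $\sigma(X)\le\sigma(Y_i)<\sigma(Y_{i-1})\le\sigma(X')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pmd}]
We use induction on $|X|$. The clusters are disjoint, and only connections into a cluster help to serve it. So it is enough to consider one cluster $X_i$.

Each set formed in Step 3 meets the demands of the essential subsets of $X_i$ that contain $v_i$ and of those that do not. It serves $X_i$ by Lemma~\ref{l:ess}. Conversely, let $F$ be a cheapest set serving $X_i$. The subset $F_0\subseteq F$ from Lemma~\ref{l:wit} is listed in Step 2. Since $F$ serves $X_i\setminus\{v_i\}$, the recursive call returns a set of $w'$-cost at most $w(F)-w(F_0)$. Hence $w(F_i)\le w(F)$.

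By Lemma~\ref{l:pivot}, each branch of the recursion passes through at most $2r+2$ clusters. Each call makes at most $d(dm+1)^{2r+1}$ recursive calls, and its other work uses only the list from Lemma~\ref{l:ess}. This gives the time bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:one}]
Since $r=1$ and $\sigma\ge0$, we have $p(T)\le2$, with equality exactly when $\beta(T)=0$. Thus $\min\{|T|,p(T)\}$ differs from $p(T)$ only when $T$ is a lone source. Now \eqref{e:c} gives (i) directly. It gives (ii) when applied to one or two lone sources, and (iii) when applied to $\{s\}\cup C$ for a dependant $C$ of $s$.

Conversely, assume (i)--(iii). Any $T$ with $p(T)\ge1$ contains an essential set, which lies in one SCC by Lemma~\ref{l:ess}. So $T$ has a connection by (i) or (ii).

It remains to find two inputs for each $T$ with $\beta(T)=0$ and $|T|\ge2$. Such a set is a union of SCCs and contains an SSCC. If it contains an SSCC with at least two states, use (i). If it contains two lone sources, use (ii). Otherwise its only SSCC is a lone source $s$. The first SCC of $T\setminus\{s\}$ in a topological order is then a dependant of $s$, and either $s$ has two connections or (iii) applies.
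\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pmc}]
An SCC is a dependant of at most one lone source. By Lemma~\ref{l:one}, option $u$ is the cheapest way to treat $s$ and its dependants when $(u,s)$ is the only connection of $s$. Option $*_s$ is the cheapest way when $s$ has at least two connections. The only condition that couples different lone sources is the distinctness in (ii), and Step 4 enforces it. So Algorithm~\ref{al:one} is exact, and it runs in polynomial time by Theorem~\ref{t:pmd}.

Now fix $r\ge2$, and let $H$ be a simple graph. For each vertex $x$ create a state $s_x$ and inputs $u_x,u'_x$. The connection $(u_x,s_x)$ costs $0$, and $(u'_x,s_x)$ costs $1$. For each edge $xy$ take a sequence of inputs $u_x=z_0,z_1,\dots,z_{r-1}=u_y$ whose inner members are new. Create $r-1$ further states, the $i$th having connections of cost $0$ from $z_{i-1}$ and $z_i$. Let $A=\operatorname{diag}(\star,\dots,\star)$. Then $p\equiv r+1$, and \eqref{e:c} says that $|I_F(T)|\ge|T|$ whenever $|T|\le r+1$.

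We may assume that $F$ contains all connections of cost $0$. Let $Q=\{x:(u'_x,s_x)\in F\}$, so that $w(F)=|Q|$. View each state as an edge joining its inputs. We obtain a subdivision of $H$ with a pendant edge at $u_x$ for $x\in Q$, and a loop at $u_x$ for $x\notin Q$. The set $F$ is infeasible exactly when some connected subgraph with at most $r+1$ edges has more edges than vertices.

Such a subgraph contains two distinct cycles. A cycle that is not a loop already has at least $3(r-1)\ge r+1$ edges, so both must be loops. They are joined by a path of at most $r-1$ edges, which comes from an edge of $H$ with both ends outside $Q$. Conversely, such an edge of $H$ gives $r+1$ states with only $r$ inputs. Thus $F$ is feasible if and only if $Q$ is a vertex cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sc}]
We reduce from three-dimensional matching \cite{GJ}. Let $\mathcal T\subseteq X\times Y\times Z$ with $|X|=|Y|=|Z|=n$, where every element occurs in a triple. Create an input $u_x$ for each $x\in X$ and a state $\ell_y$ for each $y\in Y$. For each $z\in Z$ create a directed cycle, possibly a self-loop, with one edge $a_t\to b_t$ for every triple $t$ containing $z$. For $t=(x,y,z)$ add the edge $a_t\to\ell_y$ and the connection $(u_x,b_t)$ of cost $1$. Call this system $(A_0,B_0)$.

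Suppose that at most $n$ connections make it structurally controllable, and call their triples chosen. The $n$ cycles are its SSCCs, so exactly one triple is chosen for each $z$. Consider a matching covering all rows. If $t$ is not chosen, row $b_t$ must use column $a_t$. So the $n$ rows $\ell_y$ use all the columns $a_t$ of chosen triples, and the chosen rows $b_t$ use distinct inputs. The chosen triples therefore cover $X$, $Y$ and $Z$. Conversely, $n$ triples covering these sets give such a matching and a connection into every SSCC.

Now add $r\ge1$ new states, called hubs, with edges in both directions between each hub and every state. The graph becomes strongly connected. Add $r+1$ new inputs, each connected to every hub at cost $0$. We may assume that these connections belong to $F$.

If $T$ contains a hub, then $N(T)=V$, so $p(T)\le r+1$ and the demand is met. If $T$ contains no hub, both $\sigma(T)$ and $\beta(T)$ have grown by $r$. Its demand therefore equals its demand in $A_0$ for $r=0$, which is at most $|T|$. By Proposition~\ref{p:crit}, $F$ is feasible for either problem exactly when its old connections make $A_0$ structurally controllable. So the optimum is at most $n$ if and only if $\mathcal T$ contains a perfect three-dimensional matching.

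Finally, for $r=n$ the cycles, together with $2$-cycles pairing the hubs with the states $\ell_y$, give a perfect matching of $\Gamma(A)$.
\end{proof}

We prove Theorem~\ref{t:gen} next, since Proposition~\ref{p:tree} uses it.

\begin{proof}[Proof of Theorem~\ref{t:gen}]
(a) Apply Theorem~\ref{t:ft} to $r-\sigma$ and to $r+1-\beta$. Each resulting set costs at most the optimum, and their union satisfies \eqref{e:d}. If $G(A)$ is acyclic, no nonempty $T$ has $T\subseteq N(T)$, so $p=r-\sigma$. If every state has a self-loop, $p=r+1-\beta$. In these two cases one application suffices.

(b) For $r=1$, condition \eqref{e:c} splits into
\begin{align}
|I_F(T)|&\ge\min\{|T|,2-\beta(T)\},\label{e:b1}\\
|I_F(T)|&\ge|T|-\max\{0,|N(T)|-1\}.\label{e:b2}
\end{align}
The first family is \eqref{e:c} for the pattern obtained from $A$ by adding all self-loops. Algorithm~\ref{al:one} finds a cheapest set $F_1$ satisfying it. By Hall's theorem, the second family says that for every state $x$, some matching of $\Gamma(A,B_F)$ covers all rows and avoids column $x$.

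Give the edges of $\Gamma(A)$ cost $0$, and let $M$ be a cheapest matching of $\Gamma(A,B)$ covering all rows. Write $M(v)$ for the column matched to row $v$. Build a digraph $D_M$ on the columns and a new root. It has an arc of cost $0$ from the root to each unmatched column. For each edge $(c,v)\notin M$ it has an arc $c\to M(v)$ with the cost of that edge. The terminals are the $d$ state columns.

Let $F\supseteq M\cap E_B$, and delete the arcs that come from connections outside $F$. A path from the root to $x$ gives an alternating path, and switching $M$ along it frees column $x$. Conversely, suppose that $M'$ covers all rows of $\Gamma(A,B_F)$ and avoids a column $x$ used by $M$. The component of $x$ in $M\triangle M'$ is an alternating path ending at a column not used by $M$, so $x$ is reachable from the root. Thus $F$ satisfies \eqref{e:b2} exactly when all terminals are reachable.

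Let $\mathrm{OPT}$ be the optimum of \PC{1}. Then $F_1$ and $M$ each cost at most $\mathrm{OPT}$. Adding $M\cap E_B$ to an optimal set shows that the DST instance has a solution of cost at most $\mathrm{OPT}$, because the edges of $M$ give no arcs. Return the union of $F_1$, $M\cap E_B$, and the connections used by an $\alpha$-approximate solution of that instance. This set is feasible and costs at most $(\alpha+2)\mathrm{OPT}$.

(c) Take a DST instance with root $o$. We may assume that it has no loops, parallel arcs or arcs into $o$, and that $o$ is not a terminal. Create an input $u_c$ for every vertex $c$. For $c\ne o$ create an isolated state $v_c$ with a connection $(u_c,v_c)$ of cost $0$. For each arc $b\to c$ add the connection $(u_b,v_c)$ with the cost of the arc. For each terminal $t$ add two states joined by an edge $x_t\to y_t$, a new input $u'_t$, and connections $(u'_t,x_t)$ and $(u_t,y_t)$ of cost $0$.

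The graph $G(A)$ is acyclic, so \eqref{e:c} reduces to \eqref{e:b2}. We may assume that $F$ contains all connections of cost $0$. Apply the reachability criterion from (b) to the matching $M$ formed by the pairs $(u_c,v_c)$, $(u'_t,x_t)$ and $(x_t,y_t)$. The inputs $u_c$ span a copy of the given digraph in $D_M$, and the only arc entering this copy goes from the root to $u_o$. The only arc into column $x_t$ comes from $u_t$. All other state columns are unmatched and have no outgoing arcs. So $F$ is feasible exactly when the corresponding arcs connect $o$ to every terminal, and the costs agree.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:tree}]
The assertion on \PD{r} is part of Theorem~\ref{t:gen}(a).

Let $r=1$ and let $s$ be the root. We have $p=1-\sigma$. Every nonempty $T\ne\{s\}$ has $N(T)\ne\emptyset$, and hence $p(T)\le|T|$. The feasible sets of \PC{1} with at least two connections into $s$ are therefore those of \PD{1}.

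Suppose instead that $(u,s)$ is the only connection into $s$. For nonempty $T\subseteq V\setminus\{s\}$, the condition on $T\cup\{s\}$ reads $|I_F(T)\setminus\{u\}|\ge1-\sigma(T)$, and it implies the condition on $T$. Theorem~\ref{t:ft}, applied to the inputs $U\setminus\{u\}$ and the states $V\setminus\{s\}$, gives a cheapest such set. Trying every $u$ solves \PC{1}.

For $r=2$, start from the system in the proof of Theorem~\ref{t:gen}(c). Add a root $s$ with edges to all states $v_c$ and $x_t$, and give it a connection of cost $0$ from a new input. The graph is now a tree directed away from $s$. Writing $N'$ for its in-neighbourhoods, \eqref{e:c} becomes
\[
|I_F(T)|\ge|T|-\max\{0,|N'(T)|-2\}.
\]
Assume again that $F$ contains all connections of cost $0$. Adding $s$ to $T$ raises both sides by one, so we may take $s\notin T$. If $T$ contains some $v_c$ or $x_t$, then $|N'(T)|=|N(T)|+1$, and the condition is \eqref{e:b2} for the old system. Otherwise $T$ consists of states $y_t$, so $|I_F(T)|=|T|$ and both the old and the new condition hold. The reduction from DST thus remains valid.
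\end{proof}

\end{document}
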